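# The critical growth of deviation functions for a unique price in bargaining over beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Pinheiro, Pinto, Xanthopoulos and Yannacopoulos, a seller and a buyer revise their beliefs about finitely many states until their reservation prices meet. An optimal price minimizes a weighted sum of convex deviations from the initial beliefs. For initial beliefs of full support, we determine how fast the deviations must grow to make this price unique.

Finite deviation functions never suffice, contrary to the uniqueness theorem stated for the model. Uniqueness for all claims, all weights and all utilities in a given class forces a blow-up as a probability $q$ tends to zero. The critical rate is $\log(1/q)$ for nonincreasing absolute risk aversion, $q^{-1/2}$ for convex marginal utility, and $1/q$ for arbitrary Inada utilities. Explicit deviation functions attain each rate.

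If the deviations grow at most like the $\kappa$-th power of the critical rate, $0\le\kappa\le1$, then pricing rules that are continuous in the weight lose a worst-case factor of at least $2^{1-\kappa}$. This bound is also attained by suitable deviation functions.

## 1. Introduction

Two agents whose reservation prices for a contingent claim are incompatible may still trade if they are prepared to revise their beliefs. A natural way to select the price is to minimize a weighted sum of the two revisions. The weight represents bargaining power, and one would like the resulting price to be unique and to vary continuously with it.

This approach appears in Boukas et al. [3, Proposition 3.5], where uniqueness is stated under convexity assumptions on the price functions. Pinheiro, Pinto, Xanthopoulos and Yannacopoulos [10, Theorem 3.5] state uniqueness and continuity for all Inada utilities and all finite strictly convex deviation functions. They also build projected gradient schemes on this minimization problem, and state that the limit price of their second scheme is continuous in the bargaining power. Azevedo et al. [1, 2] study sequential and continuous-time variational versions, with a uniqueness theorem in [2]. We make no claim about those versions.

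The proof in [10] treats the set where the bid exceeds the ask as convex, on the ground that the bid minus the ask is a convex function. A superlevel set of a convex function need not be convex, and the conclusion itself fails. For any two Inada utilities and any finite deviation functions, we find a claim and a weight with optimal prices near both ends of the payoff range. Here and below, initial beliefs have full support, and deviation functions are convex, lower semicontinuous and zero only at the initial belief.

In this paper we determine what is needed to recover the theorem. We arrange the Inada utilities in an increasing scale of classes $\mathcal U_\rho$, $0\le\rho\le1$. Uniqueness throughout $\mathcal U_\rho$ forces every deviation function to grow at least like $q^{-\rho}$ as a probability $q$ vanishes, with $\log(1/q)$ in place of $q^{-0}$. An explicit deviation function with exactly this growth does give uniqueness. Below the critical rate we find the best possible worst-case guarantee for continuous pricing rules. The lower bound applies to any bargaining dynamics whose limit price is continuous in the bargaining power.

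Several of our tools are classical. The index behind the classes $\mathcal U_\rho$ is Wilson's cautiousness [11]. The dual formula in Appendix B is that of empirical likelihood and its generalizations [8, 9]. Our approximate pricing rules adapt Kalai's proportional solution [6] and the convexification of a Pareto frontier by powers [7]. The conflict between nonconvexity and continuous best approximation is also familiar; see for instance [5]. The contributions here are the lower bounds, which hold for arbitrary deviation functions, and the convexity in the price that makes them sharp.

Section 2 fixes the model, and Section 3 reduces it to a problem in the price alone. Section 4 treats finite deviation functions. Section 5 proves the lower bounds and the matching upper bounds. Section 6 specializes to power divergences. Two technical proofs are given in the appendices.

## 2. Problem formulation

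There are $K\ge2$ states. Let $\Delta$ be the simplex of probability vectors and $\Delta^\circ$ the set of those with positive entries. A *claim* is a nonconstant vector $F\in\mathbb R^K$. An *Inada utility* is a strictly increasing, strictly concave $C^1$ function $U:\mathbb R\to\mathbb R$ with $U(0)=0$, $U'(-\infty)=\infty$ and $U'(\infty)=0$.

The seller $A$ and the buyer $B$ have Inada utilities $U_i$, wealths $w_i\in\mathbb R$ and risk levels $r_i\ge0$. Put
$$g_i(u)=U_i(w_i+u)-U_i(w_i)+r_i .$$
As in [10], the reservation prices under a belief $Q\in\Delta$ are defined by
$$E_Q[g_A(P_A(Q)-F)]=0,\qquad E_Q[g_B(F-P_B(Q))]=0 .$$

Throughout, the initial beliefs $x_A,x_B\in\Delta^\circ$ are fixed but arbitrary. A *deviation function* for agent $i$ is a convex, lower semicontinuous function $\psi_i:\Delta\to[0,\infty]$ that is finite on $\Delta^\circ$ and vanishes exactly at $x_i$. A *market* is a choice of claim, utilities, wealths and risk levels such that
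$$p_B:=P_B(x_B)<p_A:=P_A(x_A).$$
For a weight $\lambda\in(0,1)$, the problem of [10] is
$$\min\ \lambda\psi_A(Q_A)+(1-\lambda)\psi_B(Q_B)\quad\text{subject to}\quad P_A(Q_A)\le P_B(Q_B).\tag{2.1}$$

With $\min\emptyset=\infty$, define the *concession costs*
$$a(p)=\min\{\psi_A(Q):P_A(Q)\le p\},\qquad b(p)=\min\{\psi_B(Q):P_B(Q)\ge p\}.$$
Set $C_\lambda=\lambda a+(1-\lambda)b$ and $C^*_\lambda=\min_pC_\lambda(p)$. The minimizers of $C_\lambda$ are the *optimal prices*.

A *pricing rule* for a market is a **continuous** function $P:(0,1)\to\mathbb R$ of the weight. Its *loss* is
$$\sup_{0<\lambda<1}\frac{C_\lambda(P(\lambda))}{C_\lambda^*}.$$
Any scheme that ends in agreement at the price $P(\lambda)$ incurs a weighted deviation of at least $C_\lambda(P(\lambda))$.

For $\rho\in[0,1]$, let $m=\rho/(1-\rho)\in[0,\infty]$. The class $\mathcal U_\rho$ consists of the Inada utilities satisfying the condition below. We attach to it a rate $\omega_\rho(Q)$, where $q=\min_kQ_k$.

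| $\rho$ | condition on $U$ | $\omega_\rho(Q)$ |
|---|---|---|
| $\rho=0$ | $\log U'$ is convex | $\log(1/q)$ |
| $0<\rho<1$ | $(U')^m$ is convex | $q^{-\rho}$ |
| $\rho=1$ | none | $1/q$ |

A market is *of class $\rho$* if both utilities belong to $\mathcal U_\rho$.

**Remark.**

(i) The classes increase with $\rho$, and all contain the exponential utilities. If $U$ is $C^3$ with $U''<0$, the condition says that the cautiousness $(-U'/U'')'$ is at least $-m$. Thus $\mathcal U_0$ describes nonincreasing absolute risk aversion, and $\mathcal U_{1/2}$ describes prudence, $U'''\ge0$.

(ii) Replacing $(F,p,\lambda)$ by $(-F,-p,1-\lambda)$ exchanges the agents. We use this symmetry to transfer statements from the seller to the buyer.

## 3. Preliminary results on concession costs and the optimization problem

For a deviation function $\psi$ with initial belief $x$, and for $\gamma\in\mathbb R^K$, let
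$$V(\gamma)=\min\{\psi(Q):Q\in\Delta,\ \langle Q,\gamma\rangle\ge0\}.$$
Then $a(p)=V_A(g_A(p-F))$ and $b(p)=V_B(g_B(F-p))$.

**Lemma 3.1.** *The function $V$ is finite and continuous on $\{\gamma:\max_k\gamma_k>0\}$. If $0<V(\gamma)<\infty$, every minimizer satisfies $\langle Q,\gamma\rangle=0$.*

*Proof.* If $\max_k\gamma_k>0$, choose $R\in\Delta^\circ$ with $\langle R,\gamma\rangle>0$. Then $V(\gamma)\le\psi(R)<\infty$. Lower semicontinuity of $V$ follows from that of $\psi$ and compactness of $\Delta$.

If $Q$ attains $V(\gamma)$, then $(1-\varepsilon)Q+\varepsilon R$ is feasible for all vectors near $\gamma$, with deviation at most $V(\gamma)+\varepsilon\psi(R)$. This gives upper semicontinuity.

Finally, if a minimizer had $\langle Q,\gamma\rangle>0$, then $(1-\varepsilon)Q+\varepsilon x$ would be feasible for small $\varepsilon$, with deviation at most $(1-\varepsilon)V(\gamma)$. ∎

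**Lemma 3.2.** *In every market the following hold.*

(i) *On $I=[p_B,p_A]$ the costs are finite and continuous. The cost $a$ decreases strictly to $a(p_A)=0$, and $b$ increases strictly from $b(p_B)=0$.*

(ii) *Optimal prices exist and lie in $I$. The value of (2.1) is $C^*_\lambda>0$. Its solutions are exactly the pairs attaining $a(p)$ and $b(p)$ at an optimal price $p$, and they satisfy $P_A(Q_A)=P_B(Q_B)=p$.*

(iii) *A pricing rule of finite loss takes every value in $(p_B,p_A)$.*

(iv) *If the optimal price is unique for every $\lambda$, it is a pricing rule of loss $1$.*

*Proof.* (i) We have $g_i(0)\ge0$, the claim is nonconstant, and the initial beliefs have full support. Hence $\min F<p_B<p_A<\max F$, and Lemma 3.1 gives finiteness and continuity on $I$.

The function $a$ is nonincreasing and vanishes exactly on $[p_A,\infty)$. By Lemma 3.1, a belief attaining $a(p)\in(0,\infty)$ has price exactly $p$. So $a$ takes no positive finite value twice. The argument for $b$ is symmetric.

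(ii) The same monotonicity shows that a price outside $I$ is worse than the nearer endpoint. So $C_\lambda$ attains its minimum, only on $I$, and the minimum is positive. A feasible pair costs at least $C_\lambda(p)$ for any $p$ between its two reservation prices. Conversely, beliefs attaining $a(p)$ and $b(p)$ form a feasible pair, and both have price $p$ when $p\in I$.

(iii) Fix $p\in(p_B,p_A)$. Since $C^*_\lambda\le(1-\lambda)b(p_A)$, finite loss gives $a(P(\lambda))\to0$ as $\lambda\to1$. Hence $P(\lambda)>p$ for $\lambda$ near $1$. Likewise $P(\lambda)<p$ for $\lambda$ near $0$. The intermediate value theorem now applies.

(iv) The unique minimizer of a jointly continuous function over a compact interval is continuous in the parameter. ∎

For a nonempty proper set $E$ of states, we also use
$$\varphi_A(q)=\min\{\psi_A(Q):Q(E)\le q\},\qquad \varphi_B(q)=\min\{\psi_B(Q):Q(E^c)\le q\}.$$
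These functions are convex, nonincreasing and finite for $q>0$. They vanish exactly for $q\ge x_A(E)$ and $q\ge x_B(E^c)$, respectively. By lower semicontinuity and compactness, $\varphi_i(q)\to\varphi_i(0)$ as $q\downarrow0$.

## 4. Finite deviation functions

When the deviation functions are finite, a large enough binary claim destroys uniqueness, whatever the utilities.

**Theorem 4.1.** *Let $\psi_A,\psi_B$ be finite on $\Delta$. Fix any Inada utilities, wealths and risk levels, a nonempty proper set $E$ of states, and $\eta\in(0,1/2)$. For all large $\Lambda$, the claim $F=\Lambda\mathbf 1_E$ defines a market in which:*

(i) *every pricing rule has loss at least $2-\eta$;*

(ii) *for some $\lambda$, there is an optimal price below $\eta\Lambda$ and another above $(1-\eta)\Lambda$.*

*Proof.* Put $a_\infty=\varphi_A(0)$ and $b_\infty=\varphi_B(0)$, which are positive and finite. Let $J=[\eta\Lambda,(1-\eta)\Lambda]$. For large $\Lambda$ and $p\in J$ we have $a(p)=\varphi_A(q)$, where
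$$q=\frac{g_A(p)}{g_A(p)-g_A(p-\Lambda)}\le\frac{g_A(\Lambda)}{|g_A(-\eta\Lambda)|}.$$
The right side tends to zero by the Inada conditions. Arguing likewise for the buyer, we obtain, for large $\Lambda$,
$$a\ge(1-\eta/2)a_\infty,\qquad b\ge(1-\eta/2)b_\infty\qquad\text{on }J.$$
In particular $J\subset(p_B,p_A)$, so the data form a market.

On the other hand, $a(0)\le a_\infty$, $b(\Lambda)\le b_\infty$ and $b(0)=a(\Lambda)=0$. Hence
$$C^*_\lambda\le\min\{\lambda a_\infty,(1-\lambda)b_\infty\}.$$
It follows that $C_\lambda\ge(2-\eta)C^*_\lambda$ on $J$ for every $\lambda$. Lemma 3.2(iii) gives (i).

No price in $J$ is ever optimal. Consider the set of weights with an optimal price to the left of $J$, and the set with one to the right. These sets cover $(0,1)$, and they are closed in it by continuity of $C_\lambda(p)$ on $(0,1)\times I$. By the bound on $C_\lambda^*$, the first contains the weights near $0$ and the second those near $1$. They therefore intersect, which proves (ii). ∎

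**Example 4.2.** Uniqueness already fails with the exponential utilities and quadratic deviations used in the simulations of [10]. Take $K=2$, $w_i=r_i=0$, $\lambda=\frac12$ and
$$F=(0,\log15),\quad U_i(u)=1-e^{-u},\quad x_i=(\tfrac12,\tfrac12),\quad \psi_i(Q)=\tfrac12\|Q-x_i\|^2 .$$
Put $X=1+14Q_{A,2}$ and $Y=1+14Q_{B,1}$. Then $P_A=\log X$ and $P_B=\log(15/Y)$. At agreement $XY=15$, and the objective equals
$$\frac{(X-8)^2+(Y-8)^2}{392}=\frac{(X+Y-8)^2+34}{392}.$$
There are exactly two optimal prices, $\log3$ and $\log5$.

The constant $2$ in Theorem 4.1 cannot be increased.

**Proposition 4.3.** *For any deviation functions, every market has a pricing rule of loss at most $2$.*

*Proof.* By Lemma 3.2(i), the equation $\lambda a(p)=(1-\lambda)b(p)$ has a unique root in $I$, and the root is continuous in $\lambda$. At any other price, one of the two sides is at least their common value at the root. ∎

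## 5. The critical growth of deviation functions

We now allow the deviations to be infinite on the boundary of $\Delta$ and ask how fast they must blow up.

### 5.1. A family of test markets

Fix $\rho\in[0,1]$. Let $h(s)=e^s$ if $\rho=0$, and $h(s)=s_+^{1/\rho}$ if $\rho>0$, where $s_+=\max\{s,0\}$. Choose a nonempty proper set $E$ of states, a number $\pi\in(0,1)$, and real numbers $y_k$ for $k\in E$. Define
$$\gamma^A_k(s)=\begin{cases}\pi-1-h(s+y_k),&k\in E,\\ \pi,&k\notin E,\end{cases}\qquad
\gamma^B_k(s)=\begin{cases}1-\pi,&k\in E,\\ -\pi-h(s),&k\notin E.\end{cases}$$
The functions $\alpha(s)=V_A(\gamma^A(s))$ and $\beta(s)=V_B(\gamma^B(s))$ are finite, continuous and nondecreasing. From the definitions,
$$\beta(s)=\varphi_B\Big(\frac{1-\pi}{1+h(s)}\Big),\qquad\text{and, if all }y_k=0,\quad \alpha(s)=\varphi_A\Big(\frac{\pi}{1+h(s)}\Big).\tag{5.1}$$

These functions are limits of the concession costs of agents who are almost risk neutral down to a threshold and sharply risk averse below it. This yields the following test.

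**Lemma 5.1.** *Suppose that every market of class $\rho$ with $w_i=r_i=0$ has a pricing rule of loss at most $L<\infty$. Let $\alpha(s_A)>0$, $\beta(s_B)>0$ and $d_A,d_B>0$. Then there is $\lambda\in[0,1]$ such that, for both choices of sign,*
$$\lambda\alpha(s_A)+(1-\lambda)\beta(s_B)\le L\big[\lambda\alpha(s_A\pm d_A)+(1-\lambda)\beta(s_B\mp d_B)\big].\tag{5.2}$$

The markets are constructed, and the lemma is proved, in Appendix A.

### 5.2. Lower bounds

**Lemma 5.2.** *Suppose that the optimal price is unique for every weight in every market of class $\rho$ with $w_i=r_i=0$. Then $\alpha$ is convex, for every choice of $E$, $\pi$ and $(y_k)$.*

*Proof.* By Lemma 3.2(iv), Lemma 5.1 applies with $L=1$. The convex function $\varphi_B$ has a negative derivative at all but countably many points of $(0,x_B(E^c))$. By (5.1), we can choose $s_B$ with $\beta(s_B)>0$ and $\beta'(s_B)>0$.

Take $s_A$ with $\alpha(s_A)>0$, any $d_A>0$, and a small $d_B>0$. Write
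$$\alpha^+=\alpha(s_A+d_A)-\alpha(s_A),\qquad \alpha^-=\alpha(s_A)-\alpha(s_A-d_A),$$
and define $\beta^\pm>0$ likewise. Then (5.2) reads
$$\lambda\alpha^+\ge(1-\lambda)\beta^-,\qquad(1-\lambda)\beta^+\ge\lambda\alpha^- .$$
The first inequality forces $\lambda>0$. Together they give $\alpha^+\ge(\beta^-/\beta^+)\alpha^-$. Letting $d_B\to0$ yields $\alpha^+\ge\alpha^-$.

This inequality is trivial when $\alpha(s_A)=0$. So $\alpha$ is continuous and midpoint convex, hence convex. ∎

**Theorem 5.3.** *Under the hypothesis of Lemma 5.2, there are $c,q_0>0$ such that, for $i=A,B$,*
$$\psi_i(Q)\ge c\,\omega_\rho(Q)\qquad\text{whenever }\min_kQ_k\le q_0 .$$

*Proof.* Take $E=\{k\}$, $\pi=\frac12$ and $y_k=0$. By (5.1) and Lemma 5.2, $\alpha$ is convex, nondecreasing and nonconstant. So there is $c_1>0$ with $\alpha(s)\ge c_1s$ for large $s$. For small $q>0$ this gives
$$\varphi_A(q)\ge c_1\,h^{-1}\Big(\frac1{2q}-1\Big).$$
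The right side is of order $q^{-\rho}$ if $\rho>0$, and of order $\log(1/q)$ if $\rho=0$. Since $\psi_A(Q)\ge\varphi_A(Q_k)$ and $k$ is arbitrary, the bound holds for the seller. Symmetry gives it for the buyer. ∎

Growth of smaller order also forces a definite loss on every pricing rule.

**Theorem 5.4.** *Let $\rho,\kappa\in[0,1]$, and suppose that $\psi_A,\psi_B\le C\omega_\rho^{\kappa}$ on $\Delta^\circ$ for some constant $C$. For every $L<2^{1-\kappa}$, there is a market of class $\rho$ with $w_i=r_i=0$ in which every pricing rule has loss greater than $L$.*

*Proof.* Suppose not, so that Lemma 5.1 applies. Choose $E$ with $x_A(E)\le x_B(E)$, passing to the complement if necessary. Take $\pi=x_A(E)$ and all $y_k=0$. By (5.1), $\alpha(s)$ and $\beta(s)$ tend to zero as $s\to-\infty$, and they are positive for large $s$.

Bound $\varphi_A(q)$ by the deviation of the belief that spreads mass $q$ uniformly over $E$ and mass $1-q$ uniformly over $E^c$. The growth assumption and (5.1) then give $\alpha(s)=O(s^\kappa)$ as $s\to\infty$. Likewise $\beta(s)=O(s^\kappa)$.

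Fix $\mu>2$. There are sequences $s_A,s_B\to\infty$ along which
$$\frac{\alpha(\mu s_A)}{\alpha(s_A)}\le\mu^\kappa+o(1),\qquad\frac{\beta(\mu s_B)}{\beta(s_B)}\le\mu^\kappa+o(1),$$
since otherwise iterating $s\mapsto\mu s$ would contradict the growth bounds.

Apply (5.2) with $d_i=(\mu-1)s_i$, so that $s_i+d_i=\mu s_i$ and $s_i-d_i\to-\infty$. Put
$$\nu=\frac{\lambda\alpha(s_A)}{\lambda\alpha(s_A)+(1-\lambda)\beta(s_B)}\in[0,1].$$
Dividing (5.2) by its left side gives
$$1\le L\nu\mu^\kappa+o(1),\qquad1\le L(1-\nu)\mu^\kappa+o(1).$$
Adding these, we get $L\ge2\mu^{-\kappa}$. Letting $\mu\downarrow2$ contradicts $L<2^{1-\kappa}$. ∎

### 5.3. Deviation functions attaining the bounds

For an initial belief $x$ and $m=\rho/(1-\rho)$, consider the power mean
$$M(Q)=\Big(\sum_kx_k(Q_k/x_k)^{-m}\Big)^{-1/m}.$$
It is read as $\prod_k(Q_k/x_k)^{x_k}$ if $m=0$, as $\min_kQ_k/x_k$ if $m=\infty$, and as $0$ on the boundary of $\Delta$. The quantity $-\log M(Q)$ is the Rényi divergence of order $1+m$ of $x$ from $Q$. The function $M$ is continuous and concave, and it is strictly concave on $\Delta^\circ$ if $m<\infty$. Also $M\le1$, with equality only at $x$.

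Let $W_\rho(z)=z^\rho$ for $\rho>0$, and $W_0(z)=1+\log z$. For $0<\kappa\le1$ define
$$\psi^{\rho,\kappa}(Q)=W_\rho\big(1/M(Q)\big)^\kappa-1 .\tag{5.3}$$
The function $t\mapsto W_\rho(1/t)^\kappa$ is strictly decreasing and convex on $(0,1]$. For $\rho>0$ it is $t^{-\rho\kappa}$, and for $\rho=0$ its second derivative is
$$\kappa t^{-2}(1-\log t)^{\kappa-2}(\kappa-\log t)>0.$$
Hence (5.3) is a deviation function, and it is strictly convex on $\Delta^\circ$ if $\rho<1$. Since $M(Q)\ge\min_kQ_k$, it is bounded by a constant times $\omega_\rho^\kappa$. For instance,
$$\psi^{0,1}=\sum_kx_k\log\frac{x_k}{Q_k},\qquad\psi^{1/2,1}=\Big(\sum_k\frac{x_k^2}{Q_k}\Big)^{1/2}-1,\qquad\psi^{1,1}=\max_k\frac{x_k}{Q_k}-1 .$$

The next result shows that these functions make (2.1) convex in the price, even though its feasible set need not be convex in the beliefs.

**Proposition 5.5.** *In every market with $U_A\in\mathcal U_\rho$, the function*
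$$S(p)=\min\{W_\rho(1/M(Q)):P_A(Q)\le p\},$$
*with $M$ formed from $x_A$, is strictly convex on $I$.*

The proof is given in Appendix B.

**Theorem 5.6.** *Let $0\le\rho\le1$ and $0<\kappa\le1$. Let each agent use the deviation function $\psi^{\rho,\kappa}$ formed from her own initial belief. Then, in every market of class $\rho$:*

(i) *some pricing rule has loss at most $2^{1-\kappa}$;*

(ii) *if $\kappa=1$, the optimal price is unique and depends continuously on $(\lambda,r_A,r_B)$;*

(iii) *if $\kappa=1$ and $\rho<1$, the solution $(Q_A,Q_B)$ of (2.1) is unique as well.*

*Proof.* We have $a^{1/\kappa}=(S^\kappa-1)^{1/\kappa}$. As a function of $S>1$, this has the positive, nondecreasing derivative $(1-S^{-\kappa})^{1/\kappa-1}$. By Proposition 5.5, $a^{1/\kappa}$ is strictly convex on $I$. By symmetry, so is $b^{1/\kappa}$.

Let $v_\lambda(p)=(\lambda a(p),(1-\lambda)b(p))\in\mathbb R^2$. The norm $\|v_\lambda(p)\|_{1/\kappa}$ therefore has a unique minimizer $P(\lambda)\in I$, which is continuous in $\lambda$. For any optimal price $p^*$,
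$$C_\lambda(P(\lambda))\le2^{1-\kappa}\|v_\lambda(P(\lambda))\|_{1/\kappa}\le2^{1-\kappa}\|v_\lambda(p^*)\|_{1/\kappa}\le2^{1-\kappa}C_\lambda^* .$$
This proves (i), and also uniqueness of the optimal price when $\kappa=1$.

By Lemma 3.1 the costs are jointly continuous in the price and the risk levels, and the endpoints of $I$ are continuous in the risk levels. Hence the unique minimizer is continuous in $(\lambda,r_A,r_B)$. Finally, (iii) follows from Lemma 3.2(ii) and the strict convexity of $\psi^{\rho,1}$. ∎

Thus Theorems 5.3 and 5.4 are sharp for every $K\ge2$, every $\rho$, and all initial beliefs of full support. The case $\kappa=0$ is covered by Proposition 4.3.

## 6. The case of power divergences

Growth at the critical rate is necessary for uniqueness, but it is not sufficient for every deviation function. Consider the Cressie–Read divergences [4],
$$D_\theta(Q)=\frac{\sum_kx_k^{1-\theta}Q_k^\theta-1}{\theta(\theta-1)},$$
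with $D_0=\sum_kx_k\log(x_k/Q_k)$ and $D_1=\sum_kQ_k\log(Q_k/x_k)$. For this family, the threshold for the exponent is exactly the lower bound on cautiousness.

**Theorem 6.1.** *Let $K\ge3$, and let both agents use $D_\theta$. The optimal price is unique for every weight in every market of class $\rho$ if and only if $\theta\le-m$, where $m=\rho/(1-\rho)$. In particular, no $\theta\in\mathbb R$ works for all Inada utilities.*

*Proof.* For $\theta\le0$, put $m'=-\theta$ and $\rho'=m'/(1+m')$. Then $D_0=\psi^{0,1}$, and for $\theta<0$,
$$D_\theta=\frac{(1+\psi^{\rho',1})^{1+m'}-1}{m'(1+m')}.\tag{6.1}$$
If $\theta\le-m$, then $\mathcal U_\rho\subset\mathcal U_{\rho'}$. By Proposition 5.5, each concession cost is a strictly increasing convex function of a strictly convex function. The optimal price is therefore unique.

If $\theta>0$, then $D_\theta$ is finite on $\Delta$, and Theorem 4.1 applies with exponential utilities. If $\theta=0$ and $\rho>0$, uniqueness would contradict Theorem 5.3.

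It remains to treat $0<\rho'<\rho$. Assume uniqueness. In Section 5.1 take $E=\{2,\dots,K\}$, $\pi=\frac12$, $y_2=0$, and $y_k=y>0$ for $k\ge3$. Write $x=x_A$. When $\alpha(s)>0$, formula (6.1) and Lemma B.1 give
$$1+m'(1+m')\alpha(s)=Z(s)^{1+m'},\qquad Z(s)=\max_{c>1/2}\sum_kx_k\big(1-\gamma^A_k(s)/c\big)^{\rho'}.$$
The first term of the sum lies in $[0,1]$, and the other terms decrease in $c$. Hence $Z(s)$ differs by at most $1$ from
$$2^{\rho'}\sum_{k\ge2}x_k\big(1+h(s+y_k)\big)^{\rho'} .$$

Let $\tau=\rho'/\rho<1$. For fixed $\sigma>-1$, we have $\alpha(y\sigma)>0$ for large $y$, and
$$y^{-\tau}Z(y\sigma)\longrightarrow f(\sigma):=2^{\rho'}\big[x_2\sigma_+^\tau+(1-x_1-x_2)(1+\sigma)^\tau\big]\qquad(y\to\infty).$$
By Lemma 5.2, $f^{1+m'}$ is a finite pointwise limit of convex functions on $(-1,\infty)$, so it is convex there. But its right derivative at $0$ is infinite, a contradiction. ∎

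**Remark.** For $K\ge3$, the largest admissible exponent under nonincreasing absolute risk aversion is that of the likelihood divergence $D_0$. Under prudence it is that of Neyman's chi-square $D_{-1}$. Relative entropy $D_1$ and Pearson's chi-square $D_2$ fail for every pair of Inada utilities, by Theorem 4.1.

## 7. Conclusion

For initial beliefs of full support, minimizing the deviation of beliefs cannot guarantee a unique price while an agent can rule out a state at finite cost. Uniqueness throughout $\mathcal U_\rho$ requires growth of order $\omega_\rho$, and the function $\psi^{\rho,1}$ restores uniqueness and continuity of the price with no faster growth. Among deviation functions of growth $O(\omega_\rho^\kappa)$, $0\le\kappa\le1$, the best worst-case loss of continuous pricing rules is exactly $2^{1-\kappa}$.

## Appendix A. Proof of Lemma 5.1

Given $z,d>0$, $s\in\mathbb R$ and a small $\eta>0$, define
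$$H(u)=h\Big(s-\frac{d(u+z)}{\eta}\Big),\qquad G(u)=\max\{e^{-\eta u},-H'(u)\},\qquad U^\eta(u)=\int_0^uG .$$
When $\rho=1$, use the $C^1$ function $t\mapsto t_+^{1+\eta}$ in place of $h$. It converges pointwise to $h$ and vanishes for $t\le0$, so the limits below are unchanged.

The function $G$ is continuous and strictly decreasing from $\infty$ to $0$. Thus $U^\eta$ is an Inada utility. If $\rho=0$, then $\log G$ is the maximum of two affine functions. If $0<\rho<1$, then $h'(t)=t_+^{1/m}/\rho$, so $G^m$ is the maximum of an exponential and the positive part of an affine function. In every case $U^\eta\in\mathcal U_\rho$.

We claim that, as $\eta\to0$,
$$U^\eta(u_\eta)\to u\quad\text{if }u_\eta\to u>0,\qquad\quad U^\eta(-z+\eta t)\to-z-h(s-dt)\quad\text{for }t\in\mathbb R.\tag{A.1}$$
We have $e^{-\eta u}\le G(u)\le e^{-\eta u}-H'(u)$ and $H\ge0$. Both $H(0)$ and $H(-z+\sqrt\eta)$ tend to zero. This gives the first limit. For the second, put $u=-z+\eta t$. Splitting the integral at $-z+\sqrt\eta$ for the lower bound, we find
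$$H(u)-H(-z+\sqrt\eta)+z-\sqrt\eta\ \le\ \int_u^0G\ \le\ H(u)+\int_u^0e^{-\eta v}\,dv .$$
Both bounds tend to $z+h(s-dt)$, which proves (A.1).

Give the seller the utility $U^\eta$ with $(z,s,d)=(1-\pi,s_A,d_A)$, and the buyer the one with $(z,s,d)=(\pi,s_B,d_B)$. Take $w_i=r_i=0$ and
$$F_k=1+\eta y_k/d_A\quad(k\in E),\qquad F_k=0\quad(k\notin E).$$
At the price $p=\pi+\eta t$, the limits (A.1) give
$$g_A(p-F)\to\gamma^A(s_A-d_At),\qquad g_B(F-p)\to\gamma^B(s_B+d_Bt).$$
By Lemma 3.1,
$$a(\pi+\eta t)\to\alpha(s_A-d_At),\qquad b(\pi+\eta t)\to\beta(s_B+d_Bt).$$

For small $\eta$, both $a(\pi)$ and $b(\pi)$ are therefore positive. So $p_B<\pi<p_A$, and the data form a market of class $\rho$. By Lemma 3.2(iii), a pricing rule of loss at most $L$ takes the value $\pi$ at some weight $\lambda_\eta$. Hence
$$C_{\lambda_\eta}(\pi)\le L\,C_{\lambda_\eta}(\pi\mp\eta).$$
Passing to a subsequence along which $\lambda_\eta$ converges gives (5.2). ∎

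## Appendix B. Proof of Proposition 5.5

We first record the dual formula.

**Lemma B.1.** *Let $0\le\rho<1$ and $\langle x,\gamma\rangle<0<\max_k\gamma_k$. Then*
$$\min_{\langle Q,\gamma\rangle\ge0}W_\rho(1/M(Q))=\max_{c>\max_k\gamma_k}\ \sum_kx_kW_\rho(1-\gamma_k/c).$$
*The maximum is attained at a root $c$ of*
$$\sum_kx_k\gamma_k(c-\gamma_k)^{\rho-1}=0.\tag{B.1}$$

*Proof.* Put $z_k=1-\gamma_k/c>0$. A feasible $Q\in\Delta^\circ$ satisfies $\sum_kQ_kz_k\le1$. If $\rho>0$, Hölder's inequality gives
$$\sum_kx_kz_k^\rho\le\Big(\sum_kx_k^{1+m}Q_k^{-m}\Big)^{1-\rho}\Big(\sum_kQ_kz_k\Big)^\rho\le M(Q)^{-\rho}.$$
If $\rho=0$, Jensen's inequality gives
$$\sum_kx_k\log z_k\le-\log M(Q)+\log\sum_kQ_kz_k\le-\log M(Q).$$
In both cases, equality holds throughout when $Q_k\propto x_kz_k^{\rho-1}$ and $c$ satisfies (B.1). Such a root exists, because the left side of (B.1) tends to $+\infty$ as $c\downarrow\max_k\gamma_k$ and is negative for large $c$. ∎

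The assumption on the utility enters only through the next inequality. Write $g=g_A$ and $G=g'$. For $\rho<1$, convexity of $G^m$ or of $\log G$ makes $G$ locally Lipschitz, with one-sided derivatives $G'_-\le G'_+<0$.

**Lemma B.2.** *Let $U_A\in\mathcal U_\rho$ with $\rho<1$. For $u<v\le\infty$,*
$$-G'_\pm(u)\,\big(g(v)-g(u)\big)\ge(1-\rho)\,G(u)\big(G(u)-G(v)\big).$$

*Proof.* The function $\xi=-G^{m-1}G'_+$ is nonincreasing, by the definition of $\mathcal U_\rho$. Therefore
$$G(u)^{1+m}-G(v)^{1+m}=(1+m)\int_u^v\xi G\le(1+m)\,\xi(u)\big(g(v)-g(u)\big).$$
Multiply by $G(u)^{1-m}/(1+m)$. Then use $1/(1+m)=1-\rho$, $G(v)^{1+m}\le G(u)^mG(v)$ and $-G'_-\ge-G'_+$. ∎

*Proof of Proposition 5.5.* Write $x=x_A$ and $\gamma_k(p)=g(p-F_k)$. In the interior of $I$ we have $\langle x,\gamma(p)\rangle<0<\max_k\gamma_k(p)$. The function $S$ is continuous on $I$ by Lemma 3.2.

*The case $\rho<1$.* Fix an interior point $p_0$ and a root $c$ of (B.1) at $p_0$. If $c<\sup g$, define $v$ by $g(v)=c$. Otherwise put $v=\infty$. Set
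$$\delta=G(v)\ge0,\qquad c(p)=c+\delta(p-p_0).$$
By Lemma B.1, for $p$ near $p_0$,
$$S(p)\ge\sum_kx_kW_\rho\Big(\frac{N_k(p)}{c(p)}\Big),\qquad N_k(p)=c(p)-g(p-F_k),\tag{B.2}$$
with equality at $p_0$.

Fix $k$, and write $N=N_k$ and $u=p_0-F_k<v$. At $p_0$,
$$N\ge g(v)-g(u)>0,\qquad N'=\delta-G(u)<0,\qquad N''_\pm=-G'_\pm(u)>0 .$$
Lemma B.2 gives
$$NN''_\pm\ge(1-\rho)G(u)\big(G(u)-\delta\big)\ge(1-\rho)(N')^2 .\tag{B.3}$$
The first inequality is strict if $c>\sup g$. The second is strict if $c<\sup g$, since then $\delta>0$.

Let $\ell(p)=\log(N(p)/c(p))$. The $k$-th term of (B.2) is $C^1$, and its one-sided second derivatives at $p_0$ are positive multiples of
$$\ell''_\pm+\rho(\ell')^2=\frac{N''_\pm}{N}-\Big(\frac{N'}N\Big)^2+\Big(\frac\delta c\Big)^2+\rho\Big(\frac{N'}N-\frac\delta c\Big)^2\ge\frac{NN''_\pm-(1-\rho)(N')^2}{N^2}.$$
The last step uses $N'/N<0\le\delta/c$. From (B.2) and (B.3) we conclude that
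$$\liminf_{\varepsilon\downarrow0}\frac{S(p_0+\varepsilon)+S(p_0-\varepsilon)-2S(p_0)}{\varepsilon^2}\ge0,\tag{B.4}$$
with strict inequality unless $c=\sup g$.

For fixed $c>0$, the function $t\mapsto t(c-t)^{\rho-1}$ has derivative $(c-t)^{\rho-2}(c-\rho t)>0$ on $t<c$. So the left side of (B.1) is strictly increasing in $p$, and the case $c=\sup g$ occurs for at most one $p_0$.

By (B.4), for any $\eta>0$ and any affine function $l$, the function $S(p)+\eta p^2-l(p)$ has no interior local maximum. Hence $S(p)+\eta p^2$ lies below its chords. Letting $\eta\to0$ shows that $S$ is convex. Since (B.4) is strict with at most one exception, $S$ is affine on no interval, so it is strictly convex.

*The case $\rho=1$.* Let $j$ be a state with the smallest payoff. Take a feasible $Q\in\Delta^\circ$ and put $t=1/M(Q)$. The vector $tQ-x$ is nonnegative and has total mass $t-1$. Thus
$$0\le t\langle Q,\gamma\rangle\le\langle x,\gamma\rangle+(t-1)\gamma_j .$$
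The resulting lower bound on $t$ is attained by $Q=(x+(t-1)e_j)/t$, where $e_j$ is the point mass at $j$. Therefore
$$S(p)=1+\frac{-E_x[g(p-F)]}{g(p-F_j)} .$$
In the interior of $I$, both $-E_x[g(p-F)]$ and $1/g(p-F_j)$ are positive, strictly decreasing and convex. Their product is strictly convex. ∎

## References

[1] N. Azevedo, D. Pinheiro, S. Z. Xanthopoulos and A. N. Yannacopoulos, On a variational sequential bargaining pricing scheme, *Optimization* 62 (2013), 1501–1524.

[2] N. Azevedo, D. Pinheiro, S. Z. Xanthopoulos and A. N. Yannacopoulos, Contingent claim pricing through a continuous time variational bargaining scheme, *Ann. Oper. Res.*, doi:10.1007/s10479-015-2089-9.

[3] L. Boukas, D. Pinheiro, A. A. Pinto, S. Z. Xanthopoulos and A. N. Yannacopoulos, Behavioural and dynamical scenarios for contingent claims valuation in incomplete markets, *J. Difference Equ. Appl.* 17 (2011), 1065–1084; arXiv:0903.3657.

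[4] N. Cressie and T. R. C. Read, Multinomial goodness-of-fit tests, *J. Roy. Statist. Soc. B* 46 (1984), 440–464.

[5] P. C. Kainen, V. Kůrková and A. Vogt, Approximation by neural networks is not continuous, *Neurocomputing* 29 (1999), 47–56.

[6] E. Kalai, Proportional solutions to bargaining situations: interpersonal utility comparisons, *Econometrica* 45 (1977), 1623–1630.

[7] D. Li, Convexification of a noninferior frontier, *J. Optim. Theory Appl.* 88 (1996), 177–196.

[8] W. K. Newey and R. J. Smith, Higher order properties of GMM and generalized empirical likelihood estimators, *Econometrica* 72 (2004), 219–255.

[9] A. B. Owen, *Empirical Likelihood*, Chapman & Hall/CRC, 2001.

[10] D. Pinheiro, A. A. Pinto, S. Z. Xanthopoulos and A. N. Yannacopoulos, A projected gradient dynamical system modeling the dynamics of bargaining, arXiv:1105.1767 (2011).

[11] R. Wilson, The theory of syndicates, *Econometrica* 36 (1968), 119–132.
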